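# Sharp confidence intervals for functional nonparametric regression with an unknown proportion of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression on a covariate in a separable Banach space. The errors are normal with known variance, and an unknown fraction $\varepsilon$ of the data, below a known bound, is arbitrary. We construct an interval for the regression value at a new random curve whose coverage holds for every sample size, covariate law and regression function. If the regression function is Lipschitz and the covariate law has a square-integrable density with respect to some Gaussian measure, the length is $O_P\big((\log\min(n,1/\varepsilon))^{-1/2}\big)$ as $n\to\infty$ and $\varepsilon\to0$. This is the order already required for a scalar mean, and it does not depend on small ball probabilities. We find the optimal constant for the distance from the true value to the farther endpoint. At a fixed curve, with a known Lipschitz constant and outliers in the responses only, small balls do matter. There an interval built from order statistics of the $k$ nearest neighbours attains the exact asymptotic minimax constant.

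*AMS Subject Classification:* 62G15, 62G35, 62G08, 62R10, 60G15.

*Keywords and phrases:* Confidence interval; functional data; Huber contamination; $k$-nearest neighbour; majorizing measure; small ball probability.

## 1. Introduction

This paper determines how accurate a confidence interval for a functional regression with normal errors can be when the proportion of outliers is unknown. The question matters because robust methods are used precisely when nobody knows how many observations are wrong.

Nonparametric regression on curves is developed in Ferraty and Vieu [10], and its $k$-nearest neighbour ($k$-NN) version in Burba et al. [7]. Attouch and Benchikh [3] combined $k$-NN weights with a bounded score. They studied asymptotic normality, derived a plug-in confidence interval, and tested the estimator on data with planted outliers. Two difficulties remain. First, asymmetric outliers move the target of an M-estimator by an amount of order $\varepsilon$, which a plug-in interval ignores. Second, the rates in this theory are governed by the probability of small balls, and at a fixed curve this is unavoidable (Mas [18]). For fractional Brownian curves of index $a$ the resulting rate is $(\log n)^{-a}$, which is very slow for rough curves.

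Confidence limits for a scalar location under a known contamination level go back to Huber [12]. For an unknown level, Luo and Gao [17] proved that the optimal length for a normal mean has order $(\log n)^{-1/2}+(\log(1/\varepsilon))^{-1/2}$. Later work treats high-dimensional confidence sets [8] and outliers that shift the mean [23]. Contaminated regression is studied in [9, 16, 24], where the aim is estimation. Barber [4] showed that, with no assumption on the distribution, intervals for the regression value at a random point cannot shrink.

Our main result, Theorem 1, concerns the value at a new random curve. The interval is valid with no assumption on the covariate law or the regression function. For Lipschitz regression on any Gaussian covariate in any separable Banach space, its length has the order found in [17] for a single real parameter. The procedure knows neither the covariate law, nor the Lipschitz constant, nor $\varepsilon$. We also obtain the optimal constant.

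The reason is Theorem 2. Under any Gaussian measure, Lipschitz functions can be approximated within $\delta$, with exponential tails, by formulas of size $\exp(o(\delta^{-2}))$. Theorem 3 solves the fixed-curve problem, again with the exact constant. Among fractional Brownian curves, ordinary Brownian motion is the critical case at which protection against outliers starts to have a cost.

Several ingredients are borrowed. The use of extreme quantiles, and the hiding of a shift inside the contamination, come from [17]. The random perturbation in our first lower bound follows [4]. Average coverage is deduced from a moment bound on the bias in [2]. Hermite approximation of Lipschitz maps is studied by Adcock et al. [1], in mean square and for a given Gaussian measure on a Hilbert space. We need arbitrary norms, exponential tails and an unknown measure. For arbitrary norms we rely on Talagrand's majorizing measure theorem [20].

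Section 2 describes the model and the two intervals. Section 3 contains the hypotheses and theorems, Section 4 two applications, and Section 5 the limitations. The proofs are in the appendix.

## 2. Models and estimators

Let $(E,\|\cdot\|)$ be a separable Banach space. A semi-norm is covered by passing to the completed quotient. Denote by $P_{\mu,\theta}$ the law of $(X,Y)$ when
$$X\sim\mu,\qquad Y=\theta(X)+\xi,$$
where $\xi$ is normal and independent of $X$. Its variance is known, and we take it to be $1$. We observe $n\ge4$ independent pairs $(X_i,Y_i)$ with law
$$(1-\varepsilon)P_{\mu,\theta}+\varepsilon Q. \tag{1}$$
Here $Q$ is an arbitrary law on $E\times\mathbb R$, so both curves and responses may be outlying. We know only that $\varepsilon\le\bar\varepsilon$ for a fixed $\bar\varepsilon\in(0,1)$. Put
$$\kappa=1/(1-\bar\varepsilon),\qquad \lambda=\log\kappa,$$
and fix $\alpha\in(0,1)$. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail.

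The accuracy of an interval $I$ for $\theta(x)$ is measured by its *radius*
$$\operatorname{rad}I=\sup_{s\in I}|s-\theta(x)|,$$
with $\operatorname{rad}\emptyset=0$. The length is at most twice the radius.

### 2.1. The interval at a random curve

A data-dependent family of intervals $I(x)$, $x\in E$, is *honest on average* if
$$\mathbb P\big(\theta(X)\in I(X)\big)\ge1-\alpha$$
for all $\mu$, all Borel $\theta$, all $\varepsilon\le\bar\varepsilon$ and all $Q$. Here $X\sim\mu$ is independent of the data. Our construction looks for a fit whose residuals resemble normal variables as far into the tails as possible.

*Features.* Let $\mathcal A$ be an enumerated countable weak\*-dense subset of the unit ball of $E^*$. With $n_1=\lfloor n/4\rfloor$, set
$$D_n(f)=\frac1{n_1}\sum_{i\le n_1}\min\big(1,|f(X_{2i}-X_{2i-1})|\big).$$
Then $D_n(f-f')$ is a semi-metric. Let $f_1$ be the first element of $\mathcal A$. Let $f_{j+1}$ be the first element whose distance to $\{f_1,\dots,f_j\}$ is at least half the supremum of this distance over $\mathcal A$.

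*Candidate fits.* Let $\mathcal G_M$ be the class of functions
$$g(x)=\min_{i\le M}\ \max_{j\le M}\ \sum_{k\le M}\ \prod_{l\le M}A_{ijkl}\big(f_1(x),\dots,f_M(x)\big), \tag{2}$$
where the $A_{ijkl}$ are affine functions on $\mathbb R^M$.

*Tail test.* Let $\hat p(g,t)$ be the proportion of the last $m=n-2n_1$ observations for which $|Y_i-g(X_i)|>t$. Define
$$G_t(u)=\bar\Phi(t-u)+\bar\Phi(t+u),\qquad v_M=\frac4m\Big(3M^5\log(32enM^3)+\log\frac{4n^2}\alpha\Big).$$
The function $G_t$ is even and strictly increasing in $|u|$. Fix a tolerance $\eta>0$. An integer $t\in[1,n]$ is *accepted* if, for some $M\le n$ and some $g\in\mathcal G_M$ with rational coefficients,
$$\big(\sqrt{\hat p(g,t)}+\sqrt{v_M}\big)^2\le(1+\eta)G_t(0). \tag{3}$$

Let $\hat t$ be the largest accepted integer, and $\hat g$ the first corresponding function in a fixed enumeration. With $\alpha_n=\alpha(1-1/n)$, let $\hat r>0$ solve
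$$(1-\alpha_n)G_{\hat t}(0)+\alpha_nG_{\hat t}(\hat r)=\kappa(1+\eta)G_{\hat t}(0). \tag{4}$$
The interval is
$$I_n(x)=[\hat g(x)-\hat r,\ \hat g(x)+\hat r].$$
If nothing is accepted, or (4) has no solution, we put $\hat r=\infty$ and $I_n(x)=\mathbb R$.

### 2.2. The $k$-NN interval at a fixed curve

Fix $x\in E$ and $L\ge0$. Here the curves $X_i$ are treated as given, and only the responses are contaminated. They are independent, with laws
$$(1-\varepsilon)\,\mathcal N(\theta(X_i),1)+\varepsilon Q_{X_i}. \tag{5}$$
An interval is *honest at $x$* if it contains $\theta(x)$ with probability at least $1-\alpha$ for all $L$-Lipschitz $\theta$, all $\varepsilon\le\bar\varepsilon$ and all kernels $Q$.

Let $H_k$ be the distance from $x$ to its $k$-th nearest neighbour, ties being broken by index. Let $Y^+_{jk}$ and $Y^-_{jk}$ be the $j$-th largest and the $j$-th smallest response among the $k$ nearest neighbours. Put
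$$p_{jk}=\frac1k\Big(\sqrt j+\sqrt{2\log(4k^3/\alpha)}\Big)^2,\qquad z_{jk}=\bar\Phi^{-1}(\kappa p_{jk}),$$
and
$$J_n(x)=\bigcap\big[\,Y^-_{jk}+z_{jk}-LH_k,\ \ Y^+_{jk}-z_{jk}+LH_k\,\big].$$
The intersection is over all $1\le j\le k\le n$ with $\kappa p_{jk}<1$.

## 3. Hypotheses and results

We use the following hypotheses.

**(H1)** The law $\mu$ has a density with respect to some Gaussian measure $\gamma$ on $E$, and this density has a finite norm $B$ in $L^2(\gamma)$.

**(H2)** $|\theta(x)-\theta(x')|\le L\|x-x'\|$ for all $x,x'\in E$.

**(H3)** The true proportion $\varepsilon=\varepsilon_n\in[0,\bar\varepsilon]$ tends to $0$, at an arbitrary speed.

**Comments on the hypotheses**

1. (H1) holds for every Gaussian covariate, whatever its mean and covariance. By Girsanov's theorem it also holds for a Brownian motion with bounded drift. It imposes no rate on small ball probabilities.
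2. The construction of $I_n$ does not use $\gamma$, $B$, $L$ or $\varepsilon_n$. The hypotheses serve only to bound its size.
3. Knowledge of the variance cannot be dropped (see also [23]). For $\sigma<1$ close to $1$ and all small $|s|$, the density of $\mathcal N(s,\sigma^2)$ is at most $\kappa\varphi$. Clean data are then compatible with all these shifts, and no honest interval shrinks.

Write
$$N=\min(n,1/\varepsilon_n),\qquad t_n=\sqrt{2\log N},\qquad c(\eta)=\operatorname{arccosh}\Big(1+\frac{\kappa(1+\eta)-1}{\alpha}\Big).$$

**Theorem 1.** *Consider model (1).*

*(i) For every $n\ge4$, the interval $I_n$ is honest on average.*

*(ii) Assume (H1)–(H3). For every $u>0$, uniformly in $Q$ and in the $L$-Lipschitz function $\theta$,*
$$\mathbb P\Big(\hat r>\frac{c(\eta)+u}{t_n}\Big)\to0,\qquad \limsup_{n\to\infty}\mathbb P\Big(\operatorname{rad}I_n(X)>\frac{c(\eta)+u}{t_n}\Big)\le\frac{\eta}{\cosh u-1}.$$

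*(iii) Let $0<c'<c(0)$. There is $\beta_0>0$, depending only on $c'$, $\alpha$ and $\bar\varepsilon$, with the following property. For every nonatomic $\mu$, every Borel $\theta$ and every sequence satisfying (H3), there are laws $Q_n$ under which every sequence $I'_n$ that is honest on average satisfies*
$$\liminf_{n\to\infty}\mathbb P\big(\operatorname{rad}I'_n(X)>c'/t_n\big)\ge\beta_0 .$$

With $u=\eta^{1/4}$, the last bound in (ii) is at most $2\sqrt\eta$. Since $\eta$ is at our disposal, the optimal radius under (H1)–(H3), for nonatomic $\mu$, is in this sense
$$\frac{\operatorname{arccosh}\Big(1+\dfrac{\bar\varepsilon}{\alpha(1-\bar\varepsilon)}\Big)}{\sqrt{2\log\min(n,1/\varepsilon_n)}}.$$
It involves neither the space, nor the covariate law, nor the Lipschitz constant.

Part (ii) rests on the next result. For $f\in E^*$, let $|f|_\gamma$ be the standard deviation of $f$ under $\gamma$.

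**Theorem 2.** *Let $\gamma$ be a Gaussian measure on $E$. There is a constant $C_\gamma$ such that, for every $\beta>0$ and all $0<\delta<\delta_0(\gamma,\beta)$, the following holds. Let $M\ge\exp(\beta/\delta^2)$ and $f_1,\dots,f_M\in E^*$. Suppose that every element of the unit ball of $E^*$ is within $|\cdot|_\gamma$-distance $\delta$ of their linear span. Then for every $L$-Lipschitz $\theta$ there is a function $g$ of the form (2) with*
$$\gamma\big(|\theta-g|>C_\gamma Lq\delta\big)\le8e^{-q},\qquad q=1,\dots,M .$$

For the fixed-curve problem, put
$$\ell(k)=\sqrt{2\log\min(k,1/\varepsilon_n)},\qquad \rho_n=\min_{2\le k\le n}\Big(2LH_k+\frac{\lambda}{\ell(k)}\Big).$$

**Theorem 3.** *Consider model (5), with arbitrary given curves.*

*(i) For every $n$, the interval $J_n(x)$ is honest at $x$.*

*Assume further that (H3) holds and $\rho_n\to0$, and let $\beta\in(0,1)$.*

*(ii) $\mathbb P\big(\operatorname{rad}J_n(x)>(1+\beta)\rho_n\big)\to0$, uniformly in $Q$ and in the $L$-Lipschitz function $\theta$.*

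*(iii) For $\theta=L\|\cdot-x\|$ and suitable kernels $Q_n$, every sequence $J'_n$ that is honest at $x$ satisfies*
$$\liminf_{n\to\infty}\mathbb P\big(\operatorname{rad}J'_n\ge(1-\beta)\rho_n\big)\ge1-\alpha .$$

Under (H3), the condition $\rho_n\to0$ holds almost surely for an independent sample from a law whose support contains $x$. The case $L=0$ gives the exact radius $\lambda/t_n$ in the scalar problem of [17].

## 4. Applications

### 4.1. The cost of protection against outliers

Suppose that the data happen to be clean, although the statistician does not know it.

**Corollary 1.** *Let $\varepsilon_n=0$ and $L>0$. Let the curves be independent with law $\mu$, where $-\log\mu(B(x,h))\sim Ch^{-1/a}$ as $h\to0$, for some $a,C>0$. Then, in probability,*
$$\rho_n\sim\begin{cases}2L\,(C/\log n)^{a}, & a<1/2,\\[2pt] \big[(2L\sqrt C)^{2/3}+(\lambda/\sqrt2)^{2/3}\big]^{3/2}(\log n)^{-1/2}, & a=1/2,\\[2pt] \lambda\,(2\log n)^{-1/2}, & a>1/2.\end{cases}$$
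*If the data are known to be clean, the optimal radius at $x$ is asymptotic to $2L(C/\log n)^a$ in all three cases.*

The hypothesis holds for fractional Brownian motion of index $a$ in $C[0,1]$, at every $x$ in its Cameron–Martin space. For Brownian motion, $C=\pi^2/8$ (see [15]). Thus protection is asymptotically free for curves rougher than Brownian motion. It costs a constant factor for Brownian motion, and it changes the rate for smoother curves.

For $a<1/2$ the two notions of coverage have different rates. By Anderson's inequality, $H_1$ is at least of order $(\log n)^{-a}$ at every $x$. The functions $0$ and $L(H_1-\|\cdot-x\|)_+$ agree on the sample. So even when $\theta=0$, an interval honest at $x$ has radius at least $LH_1$ with probability at least $1-\alpha$. Theorem 1 gives the smaller order $(\log n)^{-1/2}$.

### 4.2. Robust estimation without small ball conditions

Theorem 2 also applies to the robust regression function of [3], for scores of location type and without normal errors. Let the pairs be independent copies of $(X,Y)$. Let $\psi$ be bounded, nondecreasing and Lipschitz, with primitive $\chi$. Let $\theta(x)$ be the zero of
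$$\Psi(x,s)=\mathbb E[\psi(Y-s)\mid X=x].$$

**Corollary 2.** *Assume (H1) and (H2). Suppose that $|\theta|\le A$ for a known $A$, and that $|\Psi(x,s)|\ge c_0|s-\theta(x)|$ for all $x$, all $|s|\le A$ and some $c_0>0$. Take $M=\lceil n^{1/10}\rceil$, and truncate to $[-A,A]$ the members of $\mathcal G_M$ with rational coefficients. Let $\hat\theta$ minimize among them, up to $1/n$, the mean of $\chi(Y_i-g(X_i))$ over the last $m$ observations. Then*
$$\|\hat\theta-\theta\|_{L^2(\mu)}=o_P\big((\log n)^{-1/2}\big).$$

## 5. Conclusion and perspectives

Small ball probabilities govern robust inference at a prescribed curve. Under (H1)–(H3) they play no role, to first order, at a randomly drawn curve.

The results have limits. The intervals require normal errors of known variance, and their size is controlled only when $\varepsilon_n\to0$. The exact constants concern the radius, and we do not claim that they are optimal for the length. Convergence in Theorem 1(ii) is not claimed to be uniform in $\mu$. Finally, $J_n$ is easy to compute, but we know of no efficient algorithm for $I_n$.

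It would be useful to find such an algorithm. It would also be useful to know whether the exponent $2$ in Theorem 2 can be lowered for all Banach spaces, since this would extend Theorem 1 to some Hölder classes.

## 6. Appendix

We use the following known facts. The letter $C$ denotes constants, which are absolute in (F2).

**(F1)** (Gaussian concentration [13].) Let $Z$ be Gaussian in a separable Banach space, with $\operatorname{Var}f(Z)\le s^2$ whenever $\|f\|\le1$. If $F$ is $L$-Lipschitz, then $\mathbb Ee^{u(F(Z)-\mathbb EF(Z))}\le e^{u^2L^2s^2/2}$ for all real $u$.

**(F2)** Let $T$ be a symmetric subset of a separable Hilbert space of centred Gaussian variables, with norm $|\cdot|$ and finite width $w(T)=\mathbb E\sup_{h\in T}h$.

- (a) $T$ is covered by $\exp(Cw(T)^2/\delta^2)$ balls of radius $\delta$ (Sudakov; see [14]).
- (b) $T$ lies in the closed convex hull of a sequence $(u_i)_{i\ge1}$ with $|u_i|\le Cw(T)/\sqrt{\log(i+1)}$ (Talagrand [20]).
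- (c) If a centred process, indexed by a countable subset of $T$, satisfies $\|Z_h-Z_{h'}\|_{\psi_2}\le|h-h'|$, then $\mathbb E\sup|Z_h-Z_{h'}|\le Cw(T)$. Here $\|\cdot\|_{\psi_2}$ is the subgaussian norm ([20]; see [22, Section 8.6]).

**(F3)** (Vapnik and Chervonenkis; see [21] and [6, Theorem 5.1].) Suppose that a countable class of sets cuts at most $S$ subsets out of any $2m$ points. Let $P_m$ be the empirical measure of $m$ independent draws from $P$. With probability at least $1-\delta$, every set $F$ of the class satisfies $P(F)-P_m(F)\le\sqrt{vP(F)}$, where $v=4(\log S+\log(4/\delta))/m$. In particular, $\sqrt{P(F)}\le\sqrt{P_m(F)}+\sqrt v$.

**(F4)** (Warren's bound; see [11].) A family of $s$ polynomials of degree at most $d$ in $W$ real variables has at most $(8eds)^W$ sign patterns in $\{-,0,+\}^s$.

We also use two elementary properties of the normal tail:
$$\frac{\bar\Phi(t+u/t)}{\bar\Phi(t)}\to e^{-u}\quad(t\to\infty),\qquad \bar\Phi(t-u)\le e^{(t+1)u}\bar\Phi(t)\quad(t\ge1,\ u\ge0). \tag{6}$$
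The second holds because $\varphi/\bar\Phi\le t+1$ on $(-\infty,t]$. They imply
$$G_t(u/t)/G_t(0)\to\cosh u,\qquad G_t(u)\le e^{(t+1)|u|}G_t(0). \tag{7}$$

### Proof of Theorem 2

We may assume $L>0$. Let $X\sim\gamma$ have mean $x_0$. Identify $f\in E^*$ with the variable $f(X-x_0)$. Let $\mathcal H$ be the closure of these variables in $L^2$, and let $K\subset\mathcal H$ be the image of the dual unit ball. Its width is $\mathbb E\|X-x_0\|<\infty$.

Fix $\zeta\in(0,1/2)$ with $2\zeta^2<\beta$. For a finite-dimensional $\mathcal H_0\subset\mathcal H$, the projection of $K$ on $\mathcal H_0^\perp$ has width $\mathbb E\|X-\mathbb E[X\mid\mathcal H_0]\|$. By martingale convergence (see [5]) we can choose $\mathcal H_0$, of dimension $d_0=d_0(\gamma,\zeta)$, so that
$$w\big(\Pi_{\mathcal H_0^\perp}K\big)\le\zeta. \tag{8}$$

*Step 1: an ellipsoid containing the gradients.* Let $V\subset\mathcal H$ be the span of $f_1,\dots,f_M$. Put $V_0=\Pi_V\mathcal H_0$ and $V_1=V\ominus V_0$. Then $V_1\perp\mathcal H_0$. Orthogonal projections do not increase width, so $w(\Pi_{V_1}K)\le\zeta$.

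Apply (F2b) to $\Pi_{V_1}K$ in $V_1$. The Gram–Schmidt procedure gives an orthonormal basis $e_1,e_2,\dots$ of $V_1$ with $u_i\in\operatorname{span}\{e_j:j\le i\}$. Give $e_j$ the weight $a_j=\zeta^{-2}\log(j+1)\ge1$. Then
$$\sum_ja_j\langle u_i,e_j\rangle^2\le\zeta^{-2}\log(i+1)\,|u_i|^2\le C^2 .$$
This bound passes to the closed convex hull of the $u_i$.

Complete the basis with an orthonormal basis of $V_0$, whose at most $d_0$ vectors receive weight $1$. Summing now over the whole basis of $V$,
$$\sum_ja_j\langle f,e_j\rangle^2\le C_1^2\qquad(f\in K), \tag{9}$$
where $C_1^2=1+C^2+\sup_{f\in K}|f|_\gamma^2$. The constant $C_1$ depends on neither $\zeta$ nor $V$.

*Step 2: reduction to $V$.* The variables $Z_j=e_j$ are independent and standard normal. They are affine functions of $f_1(X),\dots,f_M(X)$. With $x_j=\mathbb E[Z_j(X-x_0)]$, write
$$X=x_0+\sum_jZ_jx_j+X^\perp .$$
Then $f(X^\perp)=\Pi_{V^\perp}f$. Hence $X^\perp$ is independent of $Z$, and $\operatorname{Var}f(X^\perp)\le\delta^2$ for $\|f\|\le1$.

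Put $F(z)=\mathbb E\,\theta(x_0+\sum_jz_jx_j+X^\perp)$ and $\Lambda=C_1L$. By (F1), applied conditionally on $Z$,
$$\mathbb P\big(|\theta(X)-F(Z)|>2\Lambda q\delta\big)\le2e^{-2q^2}\le2e^{-q}\qquad(q\ge1). \tag{10}$$
Moreover, $\|\sum_jh_jx_j\|=\sup_{f\in K}\sum_jh_j\langle f,e_j\rangle$. By (9) and the Cauchy–Schwarz inequality,
$$|F(z+h)-F(z)|\le\Lambda\Big(\sum_jh_j^2/a_j\Big)^{1/2}. \tag{11}$$
Thus $\sum_ja_j(\partial_jF)^2\le\Lambda^2$ almost everywhere.

Expand $F=\sum_\nu c_\nu\mathrm{He}_\nu$ in orthonormal Hermite polynomials, and write $a\cdot\nu=\sum_ja_j\nu_j$. Then
$$\sum_\nu(a\cdot\nu)c_\nu^2=\mathbb E\sum_ja_j(\partial_jF(Z))^2\le\Lambda^2. \tag{12}$$

*Step 3: counting.* Let $\mathcal S=\{\nu:a\cdot\nu\le\delta^{-2}\}$. We have
$$\#\mathcal S\le e^{2\zeta^2/\delta^2}\prod_j\big(1-e^{-2\zeta^2a_j}\big)^{-1}\le2\big(1-e^{-2\zeta^2}\big)^{-d_0}e^{2\zeta^2/\delta^2},$$
because $\prod_{j\ge1}(1-(j+1)^{-2})^{-1}=2$. For $\delta<\delta_0(\gamma,\beta)$, both $\#\mathcal S$ and $\delta^{-2}$ are therefore at most $M$.

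Univariate Hermite polynomials have only real roots, and $\mathrm{He}_\nu$ has degree at most $a\cdot\nu$. Hence every linear combination of the $\mathrm{He}_\nu(Z)$, $\nu\in\mathcal S$, is a sum of at most $M$ products of at most $M$ affine functions of the features.

*Step 4: one approximation for each tail level.* For $s>0$ put
$$Z^s_j=e^{-sa_j}Z_j+(1-e^{-2sa_j})^{1/2}Z_j',$$
where $Z'$ is an independent copy of $Z$. Then
$$F_s(Z):=\mathbb E[F(Z^s)\mid Z]=\sum_\nu e^{-s\,a\cdot\nu}c_\nu\mathrm{He}_\nu(Z).$$

We use a rotation argument in the spirit of Maurey and Pisier [19]. The vectors $U=(Z+Z^s)/2$ and $W=(Z-Z^s)/2$ are independent. The coordinates of $W$ are independent, with variances $(1-e^{-sa_j})/2\le sa_j/2$.

Given $U$, the difference $F(U+W)-F(U-W)$ is odd in $W$, so it has mean zero. By (11), it is $\Lambda\sqrt{2s}$-Lipschitz in the standardized coordinates of $W$. By (F1) and Jensen's inequality,
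$$\mathbb E\exp\big(u(F(Z)-F_s(Z))\big)\le\exp(u^2\Lambda^2s).$$
For $s=q\delta^2$ this gives
$$\mathbb P\big(|F(Z)-F_s(Z)|>2\Lambda q\delta\big)\le2e^{-q}. \tag{13}$$

Let $g_q$ be the part of the expansion of $F_{q\delta^2}$ with $\nu\in\mathcal S$. By (12), $\mathbb E(F_{q\delta^2}-g_q)^2\le e^{-2q}\Lambda^2\delta^2$. Put $b=5\Lambda\delta$. Combining Chebyshev's inequality with (10) and (13), we get
$$\mathbb P\big(|\theta-g_q|>qb\big)\le5e^{-q}. \tag{14}$$

*Step 5: one approximation for all tail levels.* Define
$$g=\min_{1\le i\le M}\ \max_{i\le j\le M}\big(g_j+(2i-j)b\big).$$
By Step 3 it has the form (2). Suppose that, at some point, $|\theta-g_j|\le jb$ for all $j\in[q,M]$. The choice $i=q$ shows that $g\le\theta+2qb$.

For the opposite bound, fix $i$. If $i\ge q$, the term $j=i$ is at least $\theta$. If $i<q$, the term $j=q$ is at least $\theta-2qb$. Hence $|\theta-g|\le2qb$ at that point. By (14),
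$$\mathbb P\big(|\theta-g|>2qb\big)\le\sum_{j\ge q}5e^{-j}\le8e^{-q}.$$
The theorem follows with $C_\gamma=10C_1$. ∎

### Two lemmas

**Lemma 1.** *Assume (H1) and (H3). Fix $\tau\in(0,1)$ and $u>0$, and let $M=\lceil N^\tau\rceil$. With probability tending to one, uniformly in $Q$, the features of Section 2.1 have the following property. For every $L$-Lipschitz $\theta$ there is $g\in\mathcal G_M$ with*
$$\mu\big(|\theta-g|>C_\gamma Lqu/t_n\big)\le3Be^{-q/2},\qquad q=0,\dots,M. \tag{15}$$

*Proof.* Let $D(f)=\mathbb E\min(1,|f(X-X')|)$, where $X,X'$ are independent with law $\mu$. The Cauchy–Schwarz inequality gives $\mu(\cdot)\le B\gamma(\cdot)^{1/2}$ and $D(f)\le2B|f|_\gamma$. Conditioning on $X'$, it also gives $\mathbb P(|f(X-X')|\le s)\le B(s/|f|_\gamma)^{1/2}$ when $|f|_\gamma>0$. Taking $s=|f|_\gamma/(4B^2)$, we obtain
$$\tfrac12\min\big(1,|f|_\gamma/(4B^2)\big)\le D(f)\le2B|f|_\gamma. \tag{16}$$

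Let $\omega_n=\sup_{f\in\mathcal A-\mathcal A}|D_n(f)-D(f)|$. The same comparison of $\mu$ with $\gamma$ shows that $\|f(X-X')\|_{\psi_2}\le C_B|f|_\gamma$. For an uncontaminated sample, the process $\sqrt{n_1}(D_n-D)$ therefore has subgaussian increments for a constant multiple of $|\cdot|_\gamma$. It vanishes at $0$, so (F2c) gives $\mathbb E\omega_n=O(n^{-1/2})$.

Contamination alters each summand of $D_n$ with probability at most $2\varepsilon_n$, and by at most $1$. In model (1), therefore, $\mathbb E\omega_n=O(N^{-1/2})$ uniformly in $Q$.

By (8) and (F2a), for every $\zeta>0$ and all small $\delta$, the set $K$ is covered by $(C'/\delta)^{d_0}\exp(C\zeta^2/\delta^2)$ balls of radius $2\delta$. Hence it is covered by $M$ sets of diameter $d_M=o((\log M)^{-1/2})=o(1/t_n)$.

Let $s_M$ be the covering radius of $\{f_1,\dots,f_M\}$ in $\mathcal A$ for the empirical semi-metric. By construction, $f_1,\dots,f_{M+1}$ are at mutual empirical distances at least $s_M/2$. Two of them lie in the same covering set, so
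$$s_M\le2(2Bd_M+\omega_n)=o_P(1/t_n).$$
By (16), the covering radius for $|\cdot|_\gamma$ is also $o_P(1/t_n)$. The set $\mathcal A$ is dense in $K$ by dominated convergence.

With probability tending to one, Theorem 2 thus applies with $\delta=u/t_n$ and $\beta=\tau u^2/2$. The bound $\mu\le B\gamma^{1/2}$ then gives (15). The case $q=0$ is trivial, as $B\ge1$. ∎

Call a probability density $s$ an *$\varepsilon$-contamination* of a density $h$ if $s\ge(1-\varepsilon)h$.

**Lemma 2.** *Let $h$ be a probability density with $h\le\kappa'\varphi$ outside a set $F$, where $\kappa'<\kappa$. Suppose that $\delta=\int_Fh\le1-\kappa'/\kappa$. Then*
$$s=(1-\delta)\varphi+h\mathbf 1_F$$
*is both a $\delta$-contamination of $\varphi$ and an $\bar\varepsilon$-contamination of $h$.*

*Proof.* The function $s$ integrates to $1$ and is at least $(1-\delta)\varphi$. On $F$ we have $s\ge h$. Outside $F$ we have $s\ge(1-\delta)h/\kappa'\ge h/\kappa$. ∎

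### Proof of Theorem 1

**(i)** Condition on the first $2n_1$ observations. Let $p(g,t)$ be the probability of $\{|Y-g(X)|>t\}$ under (1).

For $g\in\mathcal G_M$, membership of $2m$ given points in this set is determined by the signs of $4mM^2$ polynomials. They have degree at most $M$ in at most $3M^5$ variables, namely $t$ and the coefficients in (2). By (F4), (F3) and a union bound over $M\le n$, there is an event $\Omega_n$ of probability at least $1-\alpha/n$ on which
$$\sqrt{p(g,t)}\le\sqrt{\hat p(g,t)}+\sqrt{v_M}$$
for all the candidates considered in (3).

There is nothing to prove when $\hat r=\infty$. Otherwise put $\Delta=\theta-\hat g$. On $\Omega_n$,
$$(1-\varepsilon)\int G_{\hat t}(\Delta)\,d\mu\le p(\hat g,\hat t)\le(1+\eta)G_{\hat t}(0). \tag{17}$$
For every $r>0$, the monotonicity of $G_{\hat t}$ gives
$$\int G_{\hat t}(\Delta)\,d\mu\ge G_{\hat t}(0)+\big(G_{\hat t}(r)-G_{\hat t}(0)\big)\,\mu(|\Delta|>r). \tag{18}$$
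Since $1-\varepsilon\ge1/\kappa$, relations (17), (18) and (4) yield $\mu(|\Delta|>\hat r)\le\alpha_n$. The probability of noncoverage is at most $\alpha_n+\alpha/n=\alpha$.

**(ii)** Fix $\zeta\in(0,1)$. Put $t=\lfloor\sqrt{1-\zeta}\,t_n\rfloor$ and $M=\lceil N^{\zeta/10}\rceil$. We show that $t$ is accepted with probability tending to one.

We have $G_t(0)=N^{-1+\zeta+o(1)}$. Since $N\le n$, we also have $v_M=O(N^{-1+\zeta/2}\log N)$. Consequently
$$\varepsilon_n,\quad v_M,\quad 1/m,\quad e^{-M/2}\quad\text{are all }o(G_t(0)). \tag{19}$$

Take $g$ from Lemma 1, with $\tau=\zeta/10$ and a constant $u_0$ in place of $u$. Split the integral below according to the levels in (15). Use (7) and $t+1\le2t_n$ up to the last level, and $G_t\le1$ beyond it. This gives
$$\int G_t(\theta-g)\,d\mu\le G_t(0)\Big[1+3B\sum_{q\ge1}\big(e^{2C_\gamma Lu_0q}-1\big)e^{-(q-1)/2}\Big]+3Be^{-M/2}.$$
Choose $u_0$ so small that the bracket is at most $1+\eta/3$.

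The integral is continuous in the coefficients of $g$, by dominated convergence. So for large $n$, some $g\in\mathcal G_M$ with rational coefficients satisfies
$$p(g,t)\le\int G_t(\theta-g)\,d\mu+\varepsilon_n\le(1+\eta/2)G_t(0).$$
Take the first such $g$. It does not depend on the last $m$ observations. By Chebyshev's inequality and (19), it satisfies (3) with probability tending to one.

Since $\zeta$ is arbitrary, $\hat t\ge(1-o_P(1))t_n$. By (7), equation (4) has a solution when $\hat t$ is large, and $\hat r\hat t\to c(\eta)$ as $\hat t\to\infty$. This proves the first assertion.

For $0<u'<u$, apply (17) and (18) with $r=u'/\hat t$. Using (7) and $\varepsilon_n\to0$, we obtain
$$\limsup_n\mathbb P\big(|\Delta(X)|>u'/\hat t\big)\le\eta/(\cosh u'-1).$$
As $\operatorname{rad}I_n(X)=\hat r+|\Delta(X)|$, the second assertion follows on letting $u'\uparrow u$. All the bounds are uniform in $\theta$ and $Q$.

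**(iii)** Choose $c'<c_1<c_2<c(0)$. Since $1-\alpha+\alpha\cosh c(0)=\kappa$, there is $\alpha'\in(\alpha,1)$ with
$$\kappa':=1-\alpha'+\alpha'\cosh c_2<\kappa .$$
Let $r=c_1/t_n$. Let $\pi$ give mass $1-\alpha'$ to $0$ and mass $\alpha'/2$ to each of $\pm r$. The density $h=\pi*\varphi$ equals
$$h(y)=\varphi(y)\big(1-\alpha'+\alpha'e^{-r^2/2}\cosh(ry)\big).$$
It is at most $\kappa'\varphi$ outside $F=\{|y|>c_2/r\}$. Because $c_2>c_1$,
$$\delta=\int_Fh\le2\bar\Phi(c_2t_n/c_1-r)=o(1/N).$$
For large $n$, let $s$ be given by Lemma 2. Let $S$ be the law of $(X,\theta(X)+W)$, where $X\sim\mu$ and $W\sim s$ are independent.

If $\delta\le\varepsilon_n$, then $S$ has the form (1), and this defines $Q_n$. If $\delta>\varepsilon_n$, then $N=n$ for large $n$, so that $n\delta=o(1)$, and we take $Q_n=P_{\mu,\theta}$. In both cases the law of the sample is within $o(1)$ of $S^{\otimes n}$ in total variation.

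Now partition $E$ into finitely many Borel cells of $\mu$-mass at most $n^{-3}$. Let $\Delta$ be constant on each cell, with independent values of law $\pi$. Consider model (1) with regression function $\theta+\Delta$ and proportion $\bar\varepsilon$. Its outliers are $(X,\theta(X)+W')$, where $X\sim\mu$ and $W'$ is independent of $X$ with density $(s-h/\kappa)/\bar\varepsilon$.

With probability $1-o(1)$, the $n$ sample curves and the new curve $X$ lie in distinct cells. Given such curves, and averaging over $\Delta$, the residuals $Y_i-\theta(X_i)$ are independent with density $s$. The value $\Delta(X)$ has law $\pi$ and is independent of them.

An interval contained in $[\theta(X)-c'/t_n,\ \theta(X)+c'/t_n]$ misses $\theta(X)+\Delta(X)$ whenever $\Delta(X)\ne0$. Honesty holds for every realization of $\Delta$. Averaging it gives
$$\alpha\ge\alpha'\,\mathbb P\big(\operatorname{rad}I'_n(X)\le c'/t_n\big)-o(1),$$
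where the probability is computed under $(\mu,\theta,\varepsilon_n,Q_n)$. The claim follows with $\beta_0=1-\alpha/\alpha'$. ∎

### Proof of Theorem 3

**(i)** Each of the $k$ nearest responses is at least $\theta(x)-LH_k+z_{jk}$ with probability at least $\bar\Phi(z_{jk})/\kappa=p_{jk}$. By Chernoff's bound, the probability that fewer than $j$ of them are so is at most
$$\exp\Big(-\frac{(kp_{jk}-j)^2}{2kp_{jk}}\Big)\le\exp\Big(-\frac{(\sqrt{kp_{jk}}-\sqrt j)^2}2\Big)=\frac\alpha{4k^3}.$$
Outside this event, $\theta(x)\le Y^+_{jk}-z_{jk}+LH_k$. The lower endpoints are treated symmetrically. The total error probability is at most $\sum_k\alpha/(2k^2)<\alpha$.

**(ii)** Let $k$ attain the minimum in $\rho_n$, and put $k'=\min(k,1/\varepsilon_n)$. Since $\rho_n\to0$, we have $k'\to\infty$. Fix $\zeta\in(0,1)$ and take $j=\lceil k\,k'^{\,\zeta-1}\rceil\ge k^\zeta$. Then
$$p_{jk}\sim j/k\sim k'^{\,\zeta-1},\qquad \varepsilon_n=o(j/k),\qquad z:=z_{jk}\sim\sqrt{1-\zeta}\,\ell(k).$$

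Put $z'=z+(\lambda+\zeta)/z$. By (6), $\bar\Phi(z')\sim e^{-\zeta}j/k$. So each of the $k$ responses exceeds $\theta(x)+LH_k+z'$ with probability at most $(e^{-\zeta}+o(1))j/k$. By Chebyshev's inequality, fewer than $j$ of them do so, with probability tending to one.

On that event, every point of $J_n(x)$ is at most
$$\theta(x)+2LH_k+(\lambda+\zeta)/z .$$
The lower bound is symmetric. Taking $\zeta$ small proves (ii).

**(iii)** Let $\theta_0=L\|\cdot-x\|$, $r=(1-\beta)\rho_n$ and $\theta_1=\max(\theta_0,r-\theta_0)$. Both functions are $L$-Lipschitz, with $\theta_0(x)=0$ and $\theta_1(x)=r$. At the $k$-th neighbour they differ by $\Delta_k=(r-2LH_k)_+$. The definition of $\rho_n$ gives
$$\Delta_k\le\rho_n\quad(k\ge1),\qquad \Delta_k\le(1-\beta)\lambda/\ell(k)\quad(k\ge2).$$

If $\Delta_k=0$, put $s_k=\varphi$ and $\delta_k=0$. Otherwise let $T_k=(1-\beta/2)\lambda/\Delta_k$. On $(-\infty,T_k]$ we have $\varphi(y-\Delta_k)\le\kappa^{1-\beta/2}\varphi(y)$. For large $n$, the remaining mass of $\varphi(\cdot-\Delta_k)$ satisfies
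$$\delta_k=\bar\Phi(T_k-\Delta_k)\le\kappa e^{-T_k^2/2}.$$
Thus $\max_k\delta_k\to0$. For $k\ge2$ we have $T_k\ge(1+\beta/2)\ell(k)$, and hence
$$\delta_k\le\kappa\min(k,1/\varepsilon_n)^{-1-\beta}. \tag{20}$$
Lemma 2 gives a density $s_k$ that is a $\delta_k$-contamination of $\varphi$ and an $\bar\varepsilon$-contamination of $\varphi(\cdot-\Delta_k)$.

Let $\mathbb P_1$ be the law under which the $k$-th neighbour has residual $Y-\theta_0(X)$ with density $s_k$. This is model (5) with function $\theta_1$ and proportion $\bar\varepsilon$. Hence $\mathbb P_1(r\in J_n')\ge1-\alpha$.

Let $\mathbb P_0$ use the density $s_k$ when $\delta_k\le\varepsilon_n$, and $\varphi$ otherwise. This is model (5) with function $\theta_0$ and proportion $\varepsilon_n$. In both models the densities depend only on the distance to $x$, so they define kernels.

By (20), for large $n$ the inequality $\delta_k>\varepsilon_n$ forces $k\le1/\varepsilon_n$, and then $\delta_k\le\kappa k^{-1-\beta}$. The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is thus at most
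$$\sum_k\min\big(\max_l\delta_l,\ \kappa k^{-1-\beta}\big),$$
which tends to $0$ by dominated convergence. Therefore $\mathbb P_0(r\in J_n')\ge1-\alpha-o(1)$. ∎

### Proof of Corollary 1

The number of curves in $B(x,h)$ is binomial. By the hypothesis on $\mu$ and the inequalities of Markov and Chebyshev, for each fixed $s\in[0,1)$,
$$H_{\lceil n^s\rceil}\sim\Big(\frac C{(1-s)\log n}\Big)^a\quad\text{in probability}.$$
For $s>0$ we also have $\ell(\lceil n^s\rceil)\sim\sqrt{2s\log n}$.

Always $\rho_n\ge\max(2LH_1,\lambda/\ell(n))$. Letting $s\downarrow0$ settles the case $a<1/2$, and letting $s\uparrow1$ settles the case $a>1/2$. For $a=1/2$, the monotonicity of $H_k$ and $\ell(k)$ along a fine grid of values of $s$ gives
$$\rho_n\sqrt{\log n}\to\min_{0<s<1}\Big(\frac{2L\sqrt C}{\sqrt{1-s}}+\frac\lambda{\sqrt{2s}}\Big),$$
which is the stated constant.

Suppose now that the data are known to be clean. The functions $\theta_0=L\|\cdot-x\|$ and $\max(\theta_0,2LH_1-\theta_0)$ agree on the sample, so a radius $2LH_1$ is necessary. The interval centred at the mean of the $k$ nearest responses, with half-length $LH_k+\bar\Phi^{-1}(\alpha/2)/\sqrt k$, is honest. Its radius is at most $2LH_k+O_P(k^{-1/2})$. For $k=\lceil e^{\sqrt{\log n}}\rceil$ this is asymptotic to $2LH_1$. ∎

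### Proof of Corollary 2

For $|g|\le A$, the excess risk is
$$\mathbb E\big[\chi(Y-g(X))-\chi(Y-\theta(X))\big]=-\mathbb E\int_{\theta(X)}^{g(X)}\Psi(X,s)\,ds .$$
It lies between two positive constant multiples of $\|g-\theta\|^2_{L^2(\mu)}$.

The loss $\chi(y-g)-\chi(y)$ is bounded and Lipschitz in $g$. By (F4), the truncated class has VC-subgraph dimension $O(M^5\log M)$. Symmetrization, contraction and the entropy bound for such classes [21] show that the empirical risk deviates uniformly from its mean by $O_P(\sqrt{M^5\log M/n})=o_P(1/\log n)$.

Apply Lemma 1 with $\varepsilon_n=0$ and $\tau=1/10$. For each $u>0$, with probability tending to one, the truncated class contains a function within $C'u/\sqrt{\log n}$ of $\theta$ in $L^2(\mu)$, where $C'$ does not depend on $u$. Rational coefficients suffice, by dominated convergence. Since $u$ is arbitrary, the excess risk of $\hat\theta$ is $o_P(1/\log n)$. ∎
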